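\documentclass[aps,preprint,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}

\begin{document}

\title{Entropies of sparse networks with hierarchical constraints of growing depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized degrees of a node count the walks of lengths $1,\ldots,L$ that leave it. We study their entropy, or log-probability per node, when $L$ grows with the size $N$, in sparse ensembles with finitely many hidden values and a positive kernel. Put $L_*=\sqrt{8\log N/\log\log N}$. For $L\le L_*/3$ and degrees at most $\log N$, a variational form of the formula of Bianconi, Coolen and Perez Vicente bounds the entropy of every sequence, and is attained after changing $o(N)$ entries. For a sequence sampled from a supercritical ensemble, the fixed-depth limit of the entropy is asymptotic to $-\frac{\theta}{4}L^2\log L$, where $\theta$ is the relative size of the giant component. This limit remains valid up to the sharp threshold $L_*$ and fails beyond it. Above the threshold we give bounds, which coincide when $L/L_*\to\infty$.
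\end{abstract}

\maketitle

\section{Introduction}

Entropy measures how much a list of observables tells us about a network. A natural hierarchy of observables is given by the generalized degrees, the numbers of walks of lengths $1,\ldots,L$ from each node. Bianconi, Coolen and Perez Vicente \cite{BCP} calculated the log-probability of prescribed generalized degrees in a sparse ensemble with hidden variables. They used a formal steepest descent argument, with $L$ fixed and $N\to\infty$. Roberts and Coolen \cite{RC} developed the case $L=2$ further.

A rigorous theory of local constraints was built by Bordenave and Caputo \cite{BC}, who obtained the large deviations of empirical neighbourhood distributions from a coloured configuration model. It has been extended to marked graphs and block models; see \cite{DA,CRY}. In these works too, $N$ tends to infinity before the depth does.

Walk counts have also been studied as identifiers. In the dense graph $G(N,1/2)$, three of them distinguish all nodes \cite{VZ} and the full list determines the graph \cite{OT,LS}, with high probability. At constant mean degree, exact reconstruction from unlabelled neighbourhoods requires a radius of order $\log N$ \cite{MR,DJM}. These results leave open how fast the entropy of \cite{BCP} grows with $L$, and how large $L$ may be before the fixed-depth theory stops describing a network of $N$ nodes.

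Here we answer both questions, for finitely many hidden values and a positive kernel. The relevant depth is
\[
L_*=\sqrt{8\log N/\log\log N}.
\]
We first prove a variational form of the formula of \cite{BCP} for arbitrary sequences with degrees at most $\log N$, up to depth $L_*/3$. The matching lower bound allows $o(N)$ entries to be changed. Our main results concern sequences sampled from a supercritical ensemble. Their fixed-depth entropy behaves as $-\frac{\theta}{4}L^2\log L$, so that the ensemble enters only through the size $\theta$ of its giant component. The fixed-depth value is correct to within $o(1)$ below $(1-\eps)L_*$, and wrong in leading order above $(1+\eps)L_*$. For $L\gg L_*$ the generalized degrees carry, in leading order, as much information as the list of links of the giant component.

Section II contains the definitions and the statements. Section III treats arbitrary sequences, section IV the growth of the entropy with the depth, and section V the threshold. Two examples are given in section VI, and section VII concludes.

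\section{Setting of the problem and definitions}

\subsection{The ensemble}

The hidden variables $\bx=(x_1,\ldots,x_N)$ are drawn independently from a distribution $p>0$ on a finite set $\mathcal X$. Given $\bx$, each pair $ij$ is linked independently with probability $cQ(x_i,x_j)/N$. The kernel $Q>0$ is symmetric and $\sum_{x,x'}p(x)p(x')Q(x,x')=1$. We write $W(G|\bx)$ for the probability of the network $G$.

The parameters $c,p,Q$ are fixed, and $C$ denotes constants depending on them. ``Whp'' means with probability tending to one. For random quantities, $o(\cdot)$ refers to convergence in probability. A ball is the subgraph induced by the nodes within a given distance.

\subsection{Generalized degrees and their entropies}

The generalized degrees $\bk_i=(k_i^1,\ldots,k_i^L)$ are defined by
\begin{equation}
k_i^0=1,\qquad k_i^{\ell+1}=\sum_{j\sim i}k_j^\ell .
\label{rec}
\end{equation}
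The \emph{class} of node $i$ is $(x_i,\bk_i)$, and $P_\alpha$ is the fraction of nodes in class $\alpha$. Following \cite{BCP}, we put
\begin{align*}
\Omega_L[\{\bk\}|\bx]&=N^{-1}\log\Pr(G\text{ has the sequence }\{\bk\}\mid\bx),\\
\Omega_L[P|\bx]&=N^{-1}\log\Pr(G\text{ has the class frequencies }P\mid\bx).
\end{align*}
Let $N_x$ be the number of nodes with hidden value $x$. Permuting such nodes preserves $W$, so
\begin{equation}
\Omega_L[P|\bx]=\Omega_L[\{\bk\}|\bx]+\Sigma_L,\qquad
\Sigma_L=\frac1N\log\frac{\prod_xN_x!}{\prod_\alpha(NP_\alpha)!}.
\label{Sigma}
\end{equation}

A \emph{star} for the class $\alpha$ is an ordered list of $k^1_\alpha$ classes $\beta_1,\beta_2,\ldots$ occurring in the sequence, such that $\sum_jk^{\ell}_{\beta_j}=k^{\ell+1}_\alpha$ for $0\le\ell<L$. Let $\mu_\alpha$ be a probability distribution on these stars, with Shannon entropy $H(\mu_\alpha)$. Let $n_{\alpha\beta}$ be $P_\alpha$ times the mean number of entries equal to $\beta$ under $\mu_\alpha$. With $Q_{\alpha\beta}=Q(x_\alpha,x_\beta)$, define
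\begin{equation}
\Psi=\max_{\mu}\Big\{\sum_\alpha P_\alpha\big[H(\mu_\alpha)-\log k_\alpha^1!\big]
+\frac12\sum_{\alpha\beta}n_{\alpha\beta}\log\frac{cQ_{\alpha\beta}n_{\alpha\beta}}{e}\Big\}
-\frac c2\sum_{\alpha\beta}P_\alpha P_\beta Q_{\alpha\beta},
\label{Psi}
\end{equation}
where the maximum is subject to $n_{\alpha\beta}=n_{\beta\alpha}$. If some network has the sequence, the feasible set is non-empty and compact.

\subsection{The limiting tree}

Let $T$ be the branching process whose root $o$ has hidden value drawn from $p$, and in which a node with value $x$ has independent Poisson numbers of children with value $x'$, of means $cQ(x,x')p(x')$. Let $P^{(L)}$ be the law of the class of $o$, and put
\[
H_L=H(\bk_o|x_o),\qquad h(L)=\tfrac14L^2\log L .
\]
Note that $h(L)\sim t\log N$ when $(L/L_*)^2\to t\in(0,\infty)$.

Let $\theta_x$ be the probability that $T$ is infinite given $x_o=x$, and let $\theta=\sum_xp(x)\theta_x$. The ensemble is \emph{supercritical} if $\theta>0$. In that case every $\theta_x$ is positive, and by \cite[Theorems 3.1 and 3.5]{BJR} the largest component has $(\theta+o(1))N$ nodes and $(\theta+\chi+o(1))N$ links, where
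\[
\theta+\chi=\frac c2\sum_{x,x'}p(x)p(x')Q(x,x')(\theta_x+\theta_{x'}-\theta_x\theta_{x'}).
\]
With $\lambda_x=c\sum_{x'}Q(x,x')p(x')\theta_{x'}$ we have $\theta_x=1-e^{-\lambda_x}$, and hence
$\chi=\sum_xp(x)(1+e^{-\lambda_x})[\lambda_x/2-\tanh(\lambda_x/2)]>0$. We also need
\[
\theta_2=\Pr(T\text{ is infinite and }k_o^1\ge2)<\theta,\qquad d_2=\E[(k_o^1)^2].
\]

\subsection{Statement of the results}

\begin{theorem}\label{thm1}
Let $L\le L_*/3$, let $\bx$ be arbitrary, and let $\{\bk\}$ be the sequence of some network with degrees at most $\log N$. For $N$ large, uniformly in these data,
\[
\Omega_L[\{\bk\}|\bx]\le\Psi+N^{-1/20}.
\]
Moreover, some sequence $\{\bk'\}$ differing from $\{\bk\}$ at no more than $N^{19/20}$ nodes satisfies $\Omega_L[\{\bk'\}|\bx]\ge\Psi-N^{-1/20}$, with the same $\Psi$.
\end{theorem}

\begin{theorem}\label{thm2}
In a supercritical ensemble, $H_L=\big(\frac\theta4+o(1)\big)L^2\log L$ as $L\to\infty$.
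\end{theorem}

\begin{theorem}\label{thm3}
Sample $(\bx,G)$ from a supercritical ensemble, and evaluate the entropies at the generalized degrees of $G$ of depth $L=L(N)$.

(a) If $1\le L\le(1-\eps)L_*$ for a fixed $\eps>0$, then
\[
\Omega_L[\{\bk\}|\bx]=-H_L+o(1),\qquad \Omega_L[P|\bx]=o(1).
\]

(b) If $(L/L_*)^2\to t\in[1,\infty)$, then $\Omega_L[\{\bk\}|\bx]=\Omega_L[P|\bx]-(\theta+o(1))\log N$ and
\[
\frac{\chi^2(t-1)}{\chi(t-1)+d_2}-o(1)\le-\frac{\Omega_L[P|\bx]}{\log N}\le\min\{\theta_2(t-1),\chi\}+o(1).
\]

(c) If $L/L_*\to\infty$, then
\[
\Omega_L[\{\bk\}|\bx]=-(\theta+\chi+o(1))\log N,\qquad\Omega_L[P|\bx]=-(\chi+o(1))\log N .
\]
\end{theorem}

In case (b) we have $H_L\sim\theta t\log N$. Since $\theta_2<\theta$ and $\chi>0$, both formulas in (a) are wrong by an amount of order $\log N$ as soon as $t>1$. The threshold $L_*$ is therefore sharp.

\section{Entropy of an arbitrary topology}

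\subsection{Proof of Theorem \ref{thm1}}

We count coloured configurations as in \cite{BC}, keeping track of the errors. Put $\Delta=\log N$. The number of classes is $M\le|\mathcal X|(\Delta+1)^{L(L+1)/2}\le N^{4/9+o(1)}$. We write $\mathcal R$ for any quantity of absolute value at most $N^{17/18+o(1)}$.

Assign a star to each node, and regard each entry $\beta$ at a node of class $\alpha$ as a half-link of colour $(\alpha,\beta)$. Suppose the colour counts $Nn_{\alpha\beta}$ are symmetric, with even diagonal. By Stirling's formula, the number of ways to pair colour $(\alpha,\beta)$ with colour $(\beta,\alpha)$, for all $\alpha,\beta$, is
\begin{equation}
\exp\Big\{\frac N2\sum_{\alpha\beta}n_{\alpha\beta}\log\frac{Nn_{\alpha\beta}}e+O(M^2\log N)\Big\}.
\label{pair}
\end{equation}
A network with these counts has
\begin{equation}
\log W(G|\bx)=\frac N2\sum_{\alpha\beta}n_{\alpha\beta}\log\frac{cQ_{\alpha\beta}}N-\frac{cN}2\sum_{\alpha\beta}P_\alpha P_\beta Q_{\alpha\beta}+O(\Delta).
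\label{weight}
\end{equation}

\emph{Upper bound.} Each network with the given sequence arises from $\prod_ik_i^1!$ paired assignments. There are $e^{O(M^2\log N)}$ possible matrices $n$. Fix one, choose an assignment with these counts uniformly, and let $\mu_\alpha$ be the law of the star at a node of class $\alpha$. Then $\mu$ is feasible in (\ref{Psi}), with the same $n$. By subadditivity of entropy, there are at most $\exp\{N\sum_\alpha P_\alpha H(\mu_\alpha)\}$ such assignments. With (\ref{pair}) and (\ref{weight}), this gives $N\Omega_L\le N\Psi+\mathcal R$.

\emph{Lower bound.} Sample the stars independently from a maximizer $\mu$. The count of colour $(\alpha,\beta)$ has mean $Nn_{\alpha\beta}$ and variance at most $\Delta Nn_{\alpha\beta}$. By Cauchy--Schwarz, the absolute deviations of the counts have expected sum at most $M\Delta\sqrt N$. The log-probability of the assignment has variance $O(N\Delta^2\log^2N)$. Markov's and Chebyshev's inequalities therefore give at least $\exp\{N\sum_\alpha P_\alpha H(\mu_\alpha)-\mathcal R\}$ assignments with total deviation $\mathcal R$.

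In each of them, discard $\mathcal R$ half-links so that the others can be paired. This changes the exponent in (\ref{pair}) and the value (\ref{weight}) by $\mathcal R$. In a uniform pairing, each colour produces on average $O(\Delta^2)$ loops and pairs of parallel links, and parallel links always have the same colours. So at least half of the pairings have $O(M^2\Delta^2)$ such defects. Delete the links involved.

A given network now arises at most $e^{\mathcal R}\prod_ik_i^1!$ times. Indeed, it suffices to specify the positions of its links in the stars, and the colours and partners of the lost half-links. The networks obtained thus have total probability at least $e^{N\Psi-\mathcal R}$.

By (\ref{rec}), a node at distance at least $L$ from all nodes that lost a half-link has its prescribed generalized degrees. Since $\Delta^L=N^{o(1)}$, only $\mathcal R$ entries of the sequence have changed. There are only $e^{\mathcal R}$ such modified sequences, so one of them has probability at least $e^{N\Psi-\mathcal R}$. \qed

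\subsection{Relation to the saddle-point formula}

On the stars to which a maximizer gives positive weight, Lagrange multipliers yield $\mu_\alpha(\beta_1,\beta_2,\ldots)=Z_\alpha^{-1}\prod_j\gamma_{\alpha\beta_j}$, with $\gamma_{\alpha\beta}\gamma_{\beta\alpha}=Q_{\alpha\beta}n_{\alpha\beta}/c$. If $N_x=Np(x)$, substitution in (\ref{Psi}) gives
\[
\Psi=\sum_\alpha P_\alpha\log\big[\pi_c(k^1_\alpha)Z_\alpha\big]+\tfrac12(c-\overline k),
\]
where $\pi_c(k)=e^{-c}c^k/k!$ and $\overline k$ is the mean degree. This is the expression of \cite{BCP}. Their order parameter is the sum of $\gamma_{\alpha\beta}$ over the classes $\beta$ with given $(k^1_\beta,\ldots,k_\beta^{L-1})$. The form (\ref{Psi}) says which saddle point to take. It also covers maxima on the boundary, where $Z_\alpha$ runs over only some of the stars.

\section{Asymptotic growth of the entropy with the depth}

We shall often use the following bound. In a tree with degrees at most $\Delta$, and with distance ${\rm d}$,
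\begin{equation}
\#\{\text{walks of length $j$ from $u$ to $v$}\}\le2^j\Delta^{(j-{\rm d}(u,v))/2}.
\label{walk}
\end{equation}
Indeed, a step towards $v$ is unique, and exactly $(j-{\rm d}(u,v))/2$ steps lead away from $v$. By splitting the walk, the number of those that visit a given node $w$ is at most
\begin{equation}
(j+1)2^j\Delta^{(j-{\rm d}(u,w)-{\rm d}(w,v))/2}.
\label{via}
\end{equation}

\subsection{The upper bound}

Let $Z_L$ be the number of nodes of $T$ in generations $0,\ldots,L$. Minkowski's inequality and induction give $\E Z_L^j\le C_j^L$ for each $j\ge1$. Call a ball of radius $L$ \emph{tame} if it is a tree with at most $e^{L\sqrt{\log L}}$ nodes and degrees at most $L$. By Markov's inequality and the Poisson tail, the ball around $o$ is tame with probability at least $1-e^{-L}$ for large $L$. Then (\ref{walk}) gives $k_o^\ell\le e^{L\sqrt{\log L}}2^\ell L^{\ell/2}$. So the classes of centres of tame balls lie in a set $\mathcal K_L$ with
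\begin{equation}
\log|\mathcal K_L|\le(1+o(1))h(L).
\label{tame}
\end{equation}

Any set $A$ of classes, of probability $\pi$, satisfies
\begin{equation}
\sum_{\alpha\in A}P^{(L)}_\alpha\log(1/P^{(L)}_\alpha)\le CL^3\sqrt\pi .
\label{tail}
\end{equation}
To see this, take the distribution $q_\alpha=|\mathcal X|^{-1}\prod_\ell[(k^\ell_\alpha+1)(k^\ell_\alpha+2)]^{-1}$. By the log-sum inequality, the left side is at most $\pi\log(1/\pi)+\E[\log(1/q);A]$. Now use $k_o^\ell\le Z_L^\ell$, the bound $\E\log^2(Z_L+2)\le CL^2$, and Cauchy--Schwarz.

Trees with at most $L$ nodes give $e^{O(L)}$ classes, of total probability at least $1-\theta-o(1)$. Apply (\ref{tame}) to the other classes in $\mathcal K_L$, and (\ref{tail}) to the rest. We obtain $H_L\le(\theta+o(1))h(L)$.

\subsection{Reduction of the lower bound}

Let $\bg$ list the numbers of closed walks of lengths $1,\ldots,L$ at $o$. Let $\Pr(\bk_o|\bg)$ be the conditional probability of the observed value of $\bk_o$, given the observed value of $\bg$.

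\begin{proposition}\label{key}
In a supercritical ensemble, for every $\eps>0$, the probability that $T$ is infinite and $\Pr(\bk_o|\bg)>e^{-(1-\eps)h(L)}$ tends to zero as $L\to\infty$.
\end{proposition}

Since $H_L\ge H(\bk_o|\bg)-\log|\mathcal X|$, this completes the proof of Theorem \ref{thm2}. The conditioning on $\bg$ will be needed in section V.

The proof finds many small subtrees that contain a hub of degree $L^{1-o(1)}$. They carry switches that leave all closed walks unchanged and act linearly on $\bk_o$. The hubs amplify the effect of the switches on $k_o^\ell$ by about $L^{\ell/2}$.

Fix $0<\eps<1/5$, let $L$ be large, and put
\begin{gather*}
\delta=(\log L)^{-1/24},\qquad D=\lfloor L(\log L)^{-4/3}\rfloor,\qquad\Lambda=\sqrt{D+5},\qquad R=\delta\Lambda,\\
\rho=\lceil\sqrt\delta\,L/\log L\rceil,\qquad\kappa=e^{\sqrt\delta\,L},\qquad r=\lceil\eps L\rceil .
\end{gather*}
Both $\log\Lambda$ and $\log R$ are asymptotic to $\frac12\log L$.

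\subsection{A norm on generating functions}

Let $\mathcal P$ be the space of real polynomials of degree at most $L$, with the norm $\|\psi\|=\max_{[-\Lambda,\Lambda]}|\psi|$. We use three classical inequalities for $\psi\in\mathcal P$ \cite{BE}.
\begin{itemize}
\item Markov: $\|\psi'\|\le(\deg\psi)^2\|\psi\|/\Lambda$. This holds in every degree.
\item Bernstein: $|\psi(\Lambda\zeta)|\le(|\zeta|+\sqrt{1+|\zeta|^2})^L\|\psi\|\le e^{L|\zeta|}\|\psi\|$ for complex $\zeta$.
\item Remez: if $|\psi(\Lambda\zeta)|\le1$ on $[-1,1]$ outside a set of measure at most $\delta^2$, then $\|\psi\|\le e^{5\delta L}$.
\end{itemize}
For a formal series $F=\sum_jF_jy^j$ and $\psi=\sum_j\psi_j\zeta^j$, put
\[
\bra\psi,F\ket=\sum_j\psi_jF_j,\qquad\|F\|_*=(L+1)^2\max_{\|\psi\|\le1}|\bra\psi,F\ket| .
\]
Since $\bra\psi,(1-\lambda y)^{-1}\ket=\psi(\lambda)$, duality shows that the set $\{\|F\|_*\le(L+1)^2\}$ is, modulo $y^{L+1}$, the convex hull of the series $\pm(1-\lambda y)^{-1}$ with $|\lambda|\le\Lambda$. Pairing $\psi$ with a product of two such series gives a divided difference of $\zeta\psi(\zeta)$. By Markov's inequality this is at most $(L+1)^2\|\psi\|$ in absolute value. Hence
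\begin{equation}
\|FF'\|_*\le\|F\|_*\|F'\|_* .
\label{mult}
\end{equation}
Bernstein's and Cauchy's inequalities give, for every $\vartheta>0$,
\begin{equation}
|\psi_j|\le e^{\vartheta L}(\vartheta\Lambda)^{-j}\|\psi\| .
\label{coef}
\end{equation}
Consequently, if $F$ agrees up to order $L$ with an analytic function bounded by $B$ on the disc $|y|\le1/(\vartheta\Lambda)$, then
\begin{equation}
\|F\|_*\le(L+1)^3e^{\vartheta L}B .
\label{disc}
\end{equation}

\subsection{Cospectral gadgets}

Walks are counted by generating functions in $z$, the exponent being the length. The switches are Schwenk's cospectral limbs \cite{Schwenk}. Take the path $1,2,\ldots,8$ with an extra leaf at node 6. Let $Y_0$ and $Y_1$ be this tree rooted at 7 and at 4 respectively. Deleting either root leaves the characteristic polynomial $\lambda^2(\lambda^2-2)(\lambda^4-4\lambda^2+2)$. The closed walks at the two roots therefore have the same generating function $\sigma(z)=1+2z^2+\cdots$. For all walks from the root, the generating functions are
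\[
f_0=1+2z+4z^2+7z^3+\cdots,\qquad f_1=1+2z+4z^2+9z^3+\cdots .
\]
We change variable to $y=z\sigma(z)$. The inverse series $z=y+O(y^3)$ has integer coefficients and converges near zero.

For integers $\delta^6D\le d\le D$ and $0\le j\le d$, the \emph{core} $K(d,j)$ is the following tree. A hub $a_0$ has $d$ children, of which $j$ have one child each. A further path of $\rho$ links joins $a_0$ to the root $b$. A \emph{gadget} is obtained by choosing a bit $\eta_a$ for each node $a$ of a core, and identifying $a$ with the root of its own copy of $Y_{\eta_a}$.

\begin{lemma}\label{net}
For every $\psi\in\mathcal P$ there is a core whose largest or smallest eigenvalue $\lambda$ satisfies $|\psi(\lambda)|\ge e^{-6\delta L}\|\psi\|$. All eigenvalues of all cores lie in $[-\Lambda,\Lambda]$.
\end{lemma}

\begin{proof}
The largest eigenvalue has $\lambda^2\ge d+1$. The eigenvector equation at the hub reads $\lambda^2=d+j/(\lambda^2-1)+1+O(1/d)$, where the last two terms come from the path. Thus $\lambda^2=d+1+j/d+O(1/d)<\Lambda^2$. The spectrum of a tree is symmetric. So the numbers $\pm\lambda/\Lambda$ meet every interval of length $L^{-3/2}$ contained in $I=\{2\delta^3\le|\zeta|\le1-\delta^3\}$.

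Let $\psi\ne0$. By Remez's inequality, the set of $\zeta\in[-1,1]$ with $|\psi(\Lambda\zeta)|>e^{-6\delta L}\|\psi\|$ has measure at least $\delta^2$. It consists of $O(L)$ intervals. Its intersection with $I$ therefore contains an interval longer than $L^{-3/2}$.
\end{proof}

Consider now the following deterministic arrangement. A tree $T_0$ with root $o$ has degrees less than $L$ in generations $0,\ldots,2L$. At most $e^L$ of its nodes are marked as \emph{sites}. They lie in generations $2r,\ldots,L-1$ and have pairwise distinct ancestors in generation $r$. To each site we join, by a new link, the root of at most one gadget. Let $\Gamma_{oa}$ count the walks from $o$ to $a$ in the resulting tree.

Excursions into a limb have the same generating function for both bits. Hence $\Gamma_{oo}$, and $\Gamma_{oa}$ for every core node $a$, do not depend on the bits. The walks from $o$ that end in the limb at $a$ are counted by $\Gamma_{oa}f_{\eta_a}/\sigma$, as one sees by cutting at the last visit to $a$. Therefore
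\begin{equation}
\sum_\ell k_o^\ell z^\ell=F_0+\frac{f_1-f_0}\sigma X,\qquad X=\sum_a\eta_a\Gamma_{oa},
\label{linear}
\end{equation}
where $F_0$ does not depend on the bits. Since $f_1-f_0=2z^3+\cdots$, once everything but the bits is fixed, $\bk_o$ determines $X$ modulo $y^{m+1}$, where $m=L-3$.

Call a site $u$ \emph{calm} if every node on the path from $o$ to $u$ has at most $(4\delta R)^j$ closed walks of length $j$ in $T_0$, for each $j\le L$.

\begin{lemma}\label{gadget}
Let $u$ be a calm site in generation $s-1$. For the nodes $a$ of the core attached at $u$, put $v_a=y^{-s}\Gamma_{oa}$.

(i) We have $\|v_a\|_*\le\kappa$, and $v_b$ has constant term $1$.

(ii) For every $\psi\in\mathcal P$ there is a pair $(d,j)$, depending only on $T_0$, $u$ and $\psi$, such that $\max_a|\bra\psi,v_a\ket|\ge2\|\psi\|/\kappa$ whenever the core at $u$ is $K(d,j)$.
\end{lemma}

\begin{proof}
Suppose first that there are no other gadgets. Let $g$ count the closed walks at $u$ in $T_0$. For $w$ on the path from $o$ to $u$, let $g_w$ count the closed walks at $w$ in the subtree of $T_0$ rooted at $w$. Cutting at last visits shows that the walks from $o$ to $u$ in $T_0$ are counted by $z^{s-1}\prod_wg_w$.

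Let $A$ be the adjacency matrix of the core and $\Theta=(1-yA)^{-1}$. The walks from $b$ to $a$ within the gadget are counted by $\sigma\Theta_{ba}$. Summing over the crossings of the link $ub$ gives
\[
v_a=\sigma^{1-s}\Big(\prod_wg_w\Big)\frac{\Theta_{ba}}{1-zyg\,\Theta_{bb}} .
\]
Write $\Theta_{bb}=\Theta^0+\Phi^2\Theta_{a_0a_0}$. Here $\Theta^0$ counts the closed walks in the core that avoid the hub, and $\Phi$ counts the walks from $b$ stopped on first reaching it. Both depend only on $\rho$, their coefficients of $y^j$ are at most $2^j$, and $\Phi=O(y^\rho)$. Then
\[
v_a=\frac{U\Theta_{ba}}{1-E},\qquad
U=\frac{\sigma^{1-s}\prod_wg_w}{1-zyg\Theta^0},\qquad
E=\frac{zyg\Phi^2}{1-zyg\Theta^0}\,\Theta_{a_0a_0}.
\]
The series $U$ does not depend on $(d,j)$.

Truncate $g$ and the $g_w$ after $z^L$. On $|y|\le1/R$ we have $|z|\le2/R$, so by calmness each truncated series is $1+O(\delta)$. The same holds for $\sigma$ and $\Theta^0$, while $|\Phi|\le2(2/R)^\rho$. The spectral theorem gives $\|\Theta_{aa'}\|_*\le(L+1)^2$. Using (\ref{disc}) with $\vartheta=\delta$, and (\ref{mult}), we find
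\begin{equation}
\|U^{\pm1}\|_*\le e^{O(\delta L)},\qquad\|E\|_*\le e^{O(\delta L)}(2/R)^{2\rho}\le\kappa^{-1/2}.
\label{UE}
\end{equation}
In particular $\|(1-E)^{-1}-1\|_*\le2\kappa^{-1/2}$ and $\|v_a\|_*\le e^{O(\delta L)}$.

Define $\tilde\psi\in\mathcal P$ by $\bra\tilde\psi,F\ket=\bra\psi,UF\ket$ for all $F$. Taking $F=U^{-1}(1-\lambda y)^{-1}$ shows that $\|\psi\|\le e^{O(\delta L)}\|\tilde\psi\|$. Choose $(d,j)$ and $\lambda$ by applying Lemma \ref{net} to $\tilde\psi$. Let $\varphi$ be the corresponding eigenvector, with $\max_a|\varphi_a|=1$. Then $|\varphi|$ is the Perron vector, whose entries at adjacent nodes have ratio at most $\Lambda$. So $|\varphi_b|\ge\Lambda^{-\rho-2}=\kappa^{-1/2-o(1)}$. Furthermore,
\[
\sum_a\varphi_a\bra\psi,v_a\ket=\varphi_b\Big\bra\tilde\psi,\frac1{(1-\lambda y)(1-E)}\Big\ket
=\varphi_b\big[\tilde\psi(\lambda)+O(L^2\kappa^{-1/2})\|\tilde\psi\|\big].
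\]
The core has at most $L$ nodes, and $e^{O(\delta L)}=\kappa^{o(1)}$. Hence $\max_a|\bra\psi,v_a\ket|\ge\kappa^{-1/2-o(1)}\|\psi\|$.

Now restore the other gadgets. Each new walk from $o$ to $a$ visits the root $b'$ of another gadget, and ${\rm d}(o,b')+{\rm d}(b',a)\ge s+2r$. By (\ref{via}), there are at most $e^{O(L)}L^{j/2-r}$ new walks of length $s+j$, for $j\le L$. By (\ref{disc}) with $\vartheta=1$, the change in $v_a$ has norm at most
\[
e^{O(L)}(L/D)^{L/2}L^{-r}=L^{-\eps L+o(L)}.
\]
This is much smaller than $1/\kappa$, so both bounds follow. Finally, $b$ lies in generation $s$, so $v_b$ has constant term $1$.
\end{proof}

\subsection{A Fourier estimate}

Put $s_0=2r+1$. A \emph{ladder} is a family of integer series $y^sv$, with $s_0\le s\le m$ and $v\in V_s$, such that for each $s$:
\begin{itemize}
\item every $v\in V_s$ has $\|v\|_*\le\kappa$, and some $v\in V_s$ has constant term $1$;
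\item $\max_{v\in V_s}|\bra\psi,v\ket|\ge\|\psi\|/\kappa$ for every $\psi\in\mathcal P$.
\end{itemize}
The next lemma uses the Fourier approach to concentration bounds, as in \cite{Halasz}.

\begin{lemma}\label{fourier}
Suppose that a finite family $(w_a)$ of integer series contains $q=\lceil\kappa^9\rceil$ ladders with disjoint index sets. If the $\eta_a$ are independent fair bits, then each value of $\sum_a\eta_aw_a$ modulo $y^{m+1}$ has probability at most $e^{-(1-4\eps)h(L)}$.
\end{lemma}

\begin{proof}
By Fourier inversion, the probability is at most
\[
\int_{[-1/2,1/2]^{m+1}}\prod_a|\cos\pi\bra\omega,w_a\ket|\,d\omega ,
\]
where $\omega=(\omega_0,\ldots,\omega_m)$ is read as a polynomial. Call $\omega$ \emph{resonant} for a ladder if $\bra\omega,w\ket$ is within $\kappa^{-4}$ of an integer for every $w$ in that ladder. We have $|\cos\pi\xi|\le e^{-2\,{\rm dist}(\xi,\mathbb Z)^2}$. So the points resonant for no ladder contribute at most $e^{-2\kappa}$.

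Let $\omega$ be resonant for a given ladder, and put $\psi^s(\zeta)=\sum_{j=0}^{m-s}\omega_{s+j}\zeta^j$. Then $\bra\omega,y^sv\ket=\bra\psi^s,v\ket$. We show by downward induction that $\|\psi^s\|\le\kappa^{-3}$, starting from $\psi^{m+1}=0$.

We have $\psi^s=\omega_s+\zeta\psi^{s+1}$. If $v\in V_s$ has constant term $1$, then $\bra\psi^s,v\ket$ differs from $\omega_s$ by at most $\Lambda\kappa^{-2}$. Resonance and $|\omega_s|\le1/2$ force $|\omega_s|\le2\Lambda\kappa^{-2}$. Thus $\|\psi^s\|\le3\Lambda\kappa^{-2}$, and $|\bra\psi^s,v\ket|\le3\Lambda/\kappa<1/2$ for every $v\in V_s$. Resonance improves this to $|\bra\psi^s,v\ket|\le\kappa^{-4}$. The second property of a ladder now gives $\|\psi^s\|\le\kappa^{-3}$.

By (\ref{coef}), it follows that $|\omega_{s_0+j}|\le e^L\Lambda^{-j}$ for $0\le j\le m-s_0$. The points resonant for at least one ladder therefore have volume at most
\[
q(2e^L)^L\Lambda^{-(m-s_0)^2/2}=\exp\{-[(1-2\eps)^2+o(1)]h(L)\}.
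\]
Since $(1-2\eps)^2>1-4\eps$, the lemma follows.
\end{proof}

\subsection{Finding the gadgets in the random tree}

We now prove Proposition \ref{key}. Condition on $T$ being infinite. Its \emph{backbone} consists of the nodes with infinitely many descendants. The subtrees rooted at the children of a node form a Poisson process, in which the finite and the infinite ones are independent. So, given the backbone and its hidden values, the backbone nodes carry independent Poisson processes of finite trees. A given tree with $n$ nodes has intensity at least $(Cn)^{-n}$. A gadget has $O(D+\rho)$ nodes, so its intensity is at least $\kappa^{-O(1)}$.

\emph{Choice of sites.} Put $\nu=\exp(-\delta^{1/4}L)$ and $n_0=\lceil L^3/\nu\rceil$. A \emph{descent} starts at $o$ and moves repeatedly to a uniformly chosen backbone child. For each $s\in[s_0,m]$, run $2qn_0$ independent descents, and take their nodes in generation $s-1$ as sites. There are $e^{o(L)}$ sites in all. Two descents that are still together separate at the next step with probability bounded below. Hence whp the sites have distinct ancestors in generation $r$. By the Poisson tail, whp all degrees in generations $0,\ldots,2L$ are less than $L$.

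\emph{Choice of gadgets.} There are at most $L^2$ cores, and $L^2\nu$ is smaller than the intensity of any gadget. We may therefore write the Poisson process at each site as a superposition of independent parts. For each core there is a Poisson number, of mean $\nu$, of gadgets with that core and with independent fair bits. The last part is the remainder. Let $T_0$ be $T$ without these gadgets. The gadgets are independent of $T_0$, given the sites. Some site receives two of them with probability $O(Lqn_0L^4\nu^2)=O(L^8q\nu)=o(1)$. So whp we are in the arrangement of Lemma \ref{gadget}.

\emph{Most sites are calm.} Put $r_0=\lceil L(\log L)^{-2/3}\rceil$ and $\Delta_0=(\delta R)^2\sim L(\log L)^{-3/2}$. The subtree at a node of a descent is, given its hidden value, a branching process conditioned to be infinite. Note that $\Delta_0\log\Delta_0\gg r_0$. With probability $1-O(Le^{-r_0})$, therefore, each of the first $L$ subtrees along a descent has at most $C^{r_0}$ nodes in its generations $0,\ldots,r_0$, all of degree at most $\Delta_0$.

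On this event, the ball of radius $r_0$ around any of these $L$ nodes has at most $LC^{r_0}$ nodes, all of degree at most $\Delta_0$. By (\ref{walk}), at most $(2\delta R)^j$ closed walks of length $j\le L$ stay in the ball. By (\ref{via}), the number that reach its boundary is at most
\[
LC^{r_0}(j+1)2^jL^{j/2-r_0}\le(2\delta R)^j,
\]
because $L\log(L/\Delta_0)=o(r_0\log L)$. The site is then calm, since $T_0\subset T$. By Markov's inequality and a union bound over $s$, whp at least $qn_0$ sites are calm for every $s$.

\emph{Construction of ladders.} For each $s$, form $q$ disjoint batches of $n_0$ calm sites, using only $T_0$ and the sites. Fix a $\kappa^{-2}$-net of the unit sphere of $\mathcal P$, of size at most $(3\kappa^2)^{L+1}=e^{o(L^2)}$. Given a batch and a net point $\psi$, the probability that no site of the batch receives the core prescribed by Lemma \ref{gadget}(ii) is $e^{-\nu n_0}\le e^{-L^3}$. Whp this happens for no batch and no net point.

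The series $v_a$ of each batch then satisfy $\max_a|\bra\psi,v_a\ket|\ge2/\kappa-\kappa^{-2}\kappa=1/\kappa$ on the whole unit sphere. Taking one batch for each $s$, we obtain $q$ disjoint ladders among the $\Gamma_{oa}$.

\emph{Conclusion.} Condition on everything except the bits. This fixes $\bg$ and the ladders. By (\ref{linear}) and Lemma \ref{fourier}, whp each value of $\bk_o$ has conditional probability at most $e^{-(1-4\eps)h(L)}$. At most $e^{(1-5\eps)h(L)}$ values $\bk$ satisfy $\Pr(\bk|\bg)>e^{-(1-5\eps)h(L)}$. So $\bk_o$ is one of them with probability at most $e^{-\eps h(L)}+o(1)$. As $\eps$ is arbitrary, Proposition \ref{key} and Theorem \ref{thm2} are proved. \qed

\section{Entropy of the sampled topology at all depths}

We now prove Theorem \ref{thm3}. We shall use an elementary observation. If a discrete variable $Y$ lies whp in a deterministic set of size $e^A$, then whp its observed value satisfies
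\begin{equation}
\Pr(Y|\bx)\ge e^{-A-\sqrt N}.
\label{code}
\end{equation}
Indeed, the values in the set that violate this have total conditional probability at most $e^{-\sqrt N}$.

\subsection{Comparison with the tree}

\begin{lemma}\label{local}
Reveal the ball $B$ of radius $\ell$ around a fixed, possibly empty, set of nodes, with its labels and hidden values. Let $w\notin B$. Let $\tau$ be a rooted tree of depth at most $\ell$ with hidden values, and suppose $|B|+|\tau|\le n\le N^{1/3}$. The conditional probability that the ball of radius $\ell$ around $w$ in $G-B$ is isomorphic to $\tau$ is $1+O(n^2/N)$ times the corresponding probability for the root of $T$.
\end{lemma}

\begin{proof}
Given $B$, the remaining hidden variables are independent with law $p(x)(1+O(n/N))$, and the links among the remaining nodes have their original law. Up to factors $1+O(n^2/N)$, there are $N^{|\tau|-1}/|{\rm Aut}\,\tau|$ labelled copies of $\tau$ rooted at $w$, and each is the ball with probability
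\[
\prod_{i\in\tau}p(x_i)\prod_{ij\in\tau}\frac{cQ(x_i,x_j)}N\prod_{i:\,{\rm d}(w,i)<\ell}e^{-c\sum_{x}Q(x_i,x)p(x)}.
\]
The product of these two numbers is the probability for $T$.
\end{proof}

A link joins the two balls with conditional probability $O(n^2/N)$. If $\ell=o(\log N)$, the moment bounds on $Z_\ell$ give $\Pr(Z_\ell>N^\eps)\le1/N$ for every fixed $\eps>0$ and large $N$. Hence the balls of radius $\ell$ around two given nodes are within total variation distance $N^{-1+o(1)}$ of two independent copies of the ball in $T$. By Chebyshev's inequality, the frequency in $G$ of any property of such balls differs by $o(1)$ from its probability in $T$.

The degrees have bounded fourth moments, so also $\sum_i(k_i^1)^2=(d_2+o(1))N$. Thus whp any $\eps N$ nodes meet $O(\sqrt\eps\,N)$ links.

\subsection{Below the threshold}

Let $L\le L'=\lfloor(1-\eps)L_*\rfloor$. Let $\mathcal K$ consist of the classes in $\mathcal K_{L'}$, truncated to depth $L$. By (\ref{tame}), $|\mathcal K|\le N^{1-\eps}$ for large $N$, and $P^{(L)}(\mathcal K^c)\le e^{-L'}$. The comparison for two nodes gives
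\[
\E\sum_\alpha(P_\alpha-P^{(L)}_\alpha)^2\le N^{-1+o(1)}.
\]
By Cauchy--Schwarz and Markov's inequality, whp
\begin{equation}
\sum_{\alpha\in\mathcal K}|P_\alpha-P_\alpha^{(L)}|\le N^{-\eps/4},\qquad P(\mathcal K^c)\le e^{-L'/2}.
\label{close}
\end{equation}
Both bounds are smaller than every power of $1/\log N$.

The contributions of $\mathcal K$ to $H(P)$ and to $H(P^{(L)})$ differ by $O(N^{-\eps/4}\log N)$. The contribution of $\mathcal K^c$ is at most $e^{-L'/2}\log N$ for the first, and is $o(1)$ for the second by (\ref{tail}). Only $o(N/\log N)$ classes occur, so Stirling's formula gives
\begin{equation}
\Sigma_L=H(P)-H(p)+o(1)=H_L+o(1).
\label{SigmaH}
\end{equation}
The number of possible $P$ satisfying (\ref{close}) is at most
\[
(N+1)^{|\mathcal K|}\big(|\mathcal X|N^{L^2}+1\big)^{Ne^{-L'/2}}=e^{o(N)}.
\]
Hence (\ref{code}) gives $\Omega_L[P|\bx]=o(1)$. With (\ref{Sigma}) and (\ref{SigmaH}), this proves part (a).

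\subsection{Above the threshold: short descriptions of the sequence}

Let $(L/L_*)^2\to t\in[1,\infty]$. Call a node \emph{small} if its component is a tree with at most $\log\log N$ nodes. Whatever $L$ is, the small nodes have only $N^{o(1)}$ possible classes. The set $V$ of the other nodes has size $(\theta+o(1))N$, by the comparison with $T$. It therefore differs from the giant component by $o(N)$ nodes, and spans $(\theta+\chi+o(1))N$ links.

It follows that $\Sigma_L\le H(P)\le(\theta+o(1))\log N$. On the other hand $\Sigma_L$ is non-decreasing in $L$. Applying (\ref{SigmaH}) and Theorem \ref{thm2} at depth $\lfloor(1-\eps)L_*\rfloor$, and letting $\eps\to0$, we obtain
\begin{equation}
\Sigma_L=(\theta+o(1))\log N .
\label{SigmaSat}
\end{equation}

A set of $j$ links can be chosen in at most $N^{2j}/j!\le N^je^N$ ways. The sequence $\{\bk\}$ is determined by $V$, the classes of the small nodes, and the links within $V$. So (\ref{code}) gives
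\begin{equation}
-\Omega_L[\{\bk\}|\bx]\le(\theta+\chi+o(1))\log N .
\label{up1}
\end{equation}

For $t<\infty$ there is a second description. Let $V'$ consist of the nodes of $V$ with degree at least two and a tame ball. Then $|V'|=(\theta_2+o(1))N$, and $V\setminus V'$ meets at most $(\theta-\theta_2+o(1))N$ links. Specify $V$, $V'$, these links, and the classes of the small nodes and of the nodes in $V'$. By (\ref{rec}) and induction on $\ell$, this determines the whole sequence. Each class in $V'$ has at most $N^{t+o(1)}$ possible values, by (\ref{tame}). Hence
\begin{equation}
-\Omega_L[\{\bk\}|\bx]\le(\theta+\theta_2(t-1)+o(1))\log N .
\label{up2}
\end{equation}

\subsection{Above the threshold: recovering the links}

Let $1<t<\infty$ and fix $\eps>0$. We show that the relations (\ref{rec}) leave few candidates for the neighbours of most nodes.

Choose $d_0$ with $\Pr(k_o^1>d_0)<\eps$. When $T$ is infinite, the size of its backbone generations tends to infinity. So we can fix $a\ge1$ such that, with probability at least $\theta-\eps$, generation $a$ contains at least $d_0+2$ backbone nodes.

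Call a rooted tree \emph{rich} if its vectors $\bk,\bg$ of depth $L-a-1$ satisfy $\Pr(\bk|\bg)\le N^{-t+\eps}$, the probability being that for $T$. By Proposition \ref{key}, an infinite $T$ is whp rich, whatever the hidden value of its root. Call a node $u\in V$ \emph{good} if:
\begin{itemize}
\item its degree is at most $d_0$;
\item its ball of radius $10L$ is a tree with at most $e^{L^{3/2}}=N^{o(1)}$ nodes;
\item in this tree, at least $d_0+2$ nodes at distance $a$ from $u$ are roots of rich subtrees.
\end{itemize}
Whp at least $(\theta-3\eps)N$ nodes are good.

A \emph{match of size $j$} is a triple $(v,J,S)$, where $v$ is good, $J$ is a set of $j$ neighbours of $v$, and $S$ is a set of $j$ good nodes such that
\begin{equation}
\sum_{u\in S}k_u^\ell=\sum_{u\in J}k_u^\ell\qquad(0\le\ell<L).
\label{match}
\end{equation}
It is \emph{remote} if some $u\in S$ has ${\rm d}(u,v)>3L$.

\begin{lemma}\label{remote}
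For $j\le d_0$, the expected number of remote matches of size $j$ is at most $N^{1+j-t+\eps+o(1)}$.
\end{lemma}

\begin{proof}
Take a remote match and such a node $u$. One of the $d_0+2$ rich subtrees in the ball around $u$ avoids $S\cup\{v\}$. Let $w$ be its root and $w'$ the parent of $w$. Delete the link $ww'$ to obtain $G'$.

In $G'$, let $B$ and $\tau$ be the balls of radius $L$ around $S\cup\{v\}$ and around $w$. They are disjoint and non-adjacent, because a path from $w$ in $G'$ stays in the chosen subtree for $10L-a$ steps. Both have at most $(d_0+1)e^{L^{3/2}}$ nodes, $\tau$ is a rich tree, and $w'\in B$.

In $G$, the walks of length less than $L$ from $S\cup J$ stay in $B\cup\tau$, and those from $J$ do not reach $w'$. Let $f,g$ count all walks and closed walks from $w$ in $\tau$. Let $f',g'$ do the same for $w'$ in $B$. Let $\Xi$ count the walks in $B$ from $S$ to $w'$. Summing over the crossings of $ww'$, we may write (\ref{match}) as
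\[
z\,\Xi\;\frac{f+zgf'}{1-z^2gg'}\equiv F\pmod{z^L},
\]
where $F$ depends only on $B,S,J$. The coefficient of $z^a$ in $z\Xi$ is non-zero. So, given $B,S,J,w'$, this equation determines $f$ modulo $z^{L-a}$ from $g$ modulo $z^{L-a}$. In other words, the vector $\bk$ of $\tau$ is a prescribed function of its vector $\bg$.

We now sum over $v$, $S$ and $w$, which gives at most $N^{j+2}$ terms. Since $W(G|\bx)\le(C/N)W(G'|\bx)$, we may regard $G'$ as a sample of the ensemble, at the price of a factor $C/N$. Reveal $B$. There are $N^{o(1)}$ choices of $J$ and $w'$. By the definition of richness, $T$ is rich and satisfies the prescribed relation with probability at most $N^{-t+\eps}$. By Lemma \ref{local}, the probability for $\tau$ is at most twice this. Multiplying these factors proves the lemma.
\end{proof}

A good node $v$ occurs as the first entry of only $N^{o(1)}$ matches that are not remote. Call $v$ \emph{decodable} if it and all its neighbours are good, and each set $J$ of its neighbours forms a match with at most $N^{\max(|J|-t,0)+3\eps}$ sets $S$. By Lemma \ref{remote} and Markov's inequality, the last condition fails at $o(N)$ good nodes. Hence whp all but $O(\sqrt\eps\,N)$ nodes of $V$ are decodable.

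Next we choose an order of the nodes that has a short description. Label each node of the giant component by its distance from a fixed node, modulo $\lceil\log N\rceil$. Shift the labels cyclically so that at most $N/\log N$ of them are zero, and give all other nodes the label zero. Order the nodes by decreasing label, breaking ties by index.

Let $J_v$ be the set of later neighbours of $v$, and let $j_v=|J_v|$. All but $o(N)$ nodes of $V$ have a neighbour with label smaller by one, so that $j_v\ge1$. For the nodes of $V$ with $j_v\ge1$, put $e_v=j_v-1$. Then $\sum e_v=(\chi+o(1))N$ and $\sum e_v^2\le(d_2+o(1))N$. By Cauchy--Schwarz,
\[
\sum\min(e_v,t-1)\ge\sum\frac{(t-1)e_v}{t-1+e_v}\ge\frac{(t-1)(\sum e_v)^2}{(t-1)\sum e_v+\sum e_v^2}.
\]
Therefore whp
\begin{equation}
\sum_{v\ \rm decodable}\min(j_v,t)\ge(\phi-O(\sqrt\eps))N,\qquad\phi=\theta+\frac{\chi^2(t-1)}{\chi(t-1)+d_2},
\label{gain}
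\end{equation}
where the implied constant may depend on $t$.

Let $\mathcal G$ be the set of networks that satisfy (\ref{gain}) and have at most $cN$ links. We count its members with a given sequence $\{\bk\}$. They all have the same number $\mathcal M=\sum_vj_v$ of links. First specify the labels, the numbers $j_v$, and the sets of good and decodable nodes. There are $N^{o(N)}$ choices.

Then specify the sets $J_v$ in order. There are always at most $N^{j_v}$ choices. At the turn of $v$ its earlier neighbours are known, so (\ref{rec}) gives $\sum_{u\in J_v}k_u^\ell$ for all $\ell<L$. If $v$ is decodable, this leaves at most $N^{j_v-\min(j_v,t)+3\eps}$ choices. The count is thus at most $N^{\mathcal M-(\phi-O(\sqrt\eps))N}$. Each network has probability at most $(C/N)^{\mathcal M}$, so
\[
\Pr(G\in\mathcal G\text{ and }G\text{ has the sequence }\{\bk\}\mid\bx)\le N^{-(\phi-O(\sqrt\eps))N}.
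\]
Since $G\in\mathcal G$ whp, the observed $(\bx,\{\bk\})$ whp satisfies $\Pr(G\in\mathcal G\mid\bx,\{\bk\})\ge1/2$. Letting $\eps\to0$ gives
\begin{equation}
-\Omega_L[\{\bk\}|\bx]\ge(\phi-o(1))\log N .
\label{low}
\end{equation}

Part (b) for $t>1$ follows from (\ref{Sigma}), (\ref{SigmaSat}), (\ref{up1}), (\ref{up2}) and (\ref{low}). For $t=1$ the lower bound is just $\Omega_L[P|\bx]\le0$. Finally, $-\Omega_L[\{\bk\}|\bx]$ is non-decreasing in $L$, and $\phi\to\theta+\chi$ as $t\to\infty$. With (\ref{SigmaSat}) and (\ref{up1}), this proves part (c). \qed

\section{Two applications}

\subsection{Regular topologies}

Take a single hidden value, so that $Q=1$, and impose $\bk_i=(d,d^2,\ldots,d^L)$ at every node. There is one class and one star. Formula (\ref{Psi}) becomes
\[
\Psi=\frac d2\log\frac{cd}e-\log d!-\frac c2 .
\]
This is the value found in \cite{BCP}, and it does not depend on $L$. The growth in Theorem \ref{thm2} is thus a property of sampled sequences, and does not hold for all sequences.

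\subsection{The Erd\H{o}s--R\'enyi ensemble}

For $Q=1$ and $c>1$, the constant $\theta$ is the positive root of $\theta=1-e^{-c\theta}$, and
\[
\theta+\chi=c\theta(1-\theta/2),\qquad\theta_2=\theta(1-ce^{-c}),\qquad d_2=c+c^2 .
\]
For the sampled sequence, Theorems \ref{thm2} and \ref{thm3} give
\[
-\Omega_L[\{\bk\}|\bx]\sim
\begin{cases}
\frac14\theta L^2\log L,& L\to\infty,\quad L\le L_*,\\[2pt]
c\theta(1-\theta/2)\log N,& L/L_*\to\infty .
\end{cases}
\]
The network itself has $-N^{-1}\log W\sim\frac c2\log N$. For $L\gg L_*$, the information not contained in the generalized degrees is therefore $\frac c2(1-\theta)^2\log N$ per node, in leading order. This amounts to $\log N$ for each link outside the giant component.

\section{Conclusions}

We have followed the entropy of hierarchical constraints beyond fixed depth, for ensembles with finitely many hidden values and a positive kernel. In the supercritical case, the information in the sampled generalized degrees grows as $\frac\theta4L^2\log L$ per node until $L$ reaches $L_*$. There the fixed-depth theory fails, and for $L\gg L_*$ the information saturates at $(\theta+\chi)\log N$. These statements are asymptotic, and the proof of Theorem \ref{thm2} needs very large $L$.

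One question remains open. For $1<t<\infty$ the two bounds in Theorem \ref{thm3}(b) have the same order but different constants. The argument for (\ref{up2}) works with any set $V'\subset V$ of nodes with tame balls, and the best choice maximizes the number of links within $V'$ minus $t|V'|$. This is the densest subgraph problem analysed in \cite{AS}. We expect the resulting bound to be exact, but we have not proved it.

\begin{thebibliography}{99}

\bibitem{BCP} G. Bianconi, A. C. C. Coolen and C. J. Perez Vicente, \emph{Entropies of complex networks with hierarchically constrained topologies}, arXiv:0803.1247.

\bibitem{RC} E. S. Roberts and A. C. C. Coolen, \emph{Entropies of tailored random graph ensembles: bipartite graphs, generalised degrees, and node neighbourhoods}, arXiv:1404.5786; see also arXiv:1309.3645.

\bibitem{BC} C. Bordenave and P. Caputo, \emph{Large deviations of empirical neighborhood distribution in sparse random graphs}, Probab. Theory Relat. Fields {\bf 163}, 149 (2015).

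\bibitem{DA} P. Delgosha and V. Anantharam, \emph{A notion of entropy for stochastic processes on marked rooted graphs}, arXiv:1908.00964.

\bibitem{CRY} I-H. Chen, K. Ramanan and S. Yasodharan, \emph{Large deviation principles for neighborhood empirical measures of stochastic block models with Polish marks}, arXiv:2612.45313.

\bibitem{VZ} O. Verbitsky and M. Zhukovskii, \emph{Canonization of a random graph by two matrix-vector multiplications}, arXiv:2312.03686.

\bibitem{OT} S. O'Rourke and B. Touri, \emph{On a conjecture of Godsil concerning controllable random graphs}, SIAM J. Control Optim. {\bf 54}, 3347 (2016).

\bibitem{LS} F. Liu and J. Siemons, \emph{Unlocking the walk matrix of a graph}, arXiv:1911.00062.

\bibitem{MR} E. Mossel and N. Ross, \emph{Shotgun assembly of labeled graphs}, arXiv:1504.07682.

\bibitem{DJM} J. Ding, Y. Jiang and H. Ma, \emph{Shotgun threshold for sparse Erd\H{o}s--R\'enyi graphs}, arXiv:2208.09876.

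\bibitem{BJR} B. Bollob\'as, S. Janson and O. Riordan, \emph{The phase transition in inhomogeneous random graphs}, Random Struct. Algorithms {\bf 31}, 3 (2007).

\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities} (Springer, New York, 1995), chapter 5.

\bibitem{Schwenk} A. J. Schwenk, \emph{Almost all trees are cospectral}, in \emph{New Directions in the Theory of Graphs} (Academic Press, New York, 1973), p. 275.

\bibitem{Halasz} G. Hal\'asz, \emph{Estimates for the concentration function of combinatorial number theory and probability}, Period. Math. Hungar. {\bf 8}, 197 (1977).

\bibitem{AS} V. Anantharam and J. Salez, \emph{The densest subgraph problem in sparse random graphs}, Ann. Appl. Probab. {\bf 26}, 305 (2016).

\end{thebibliography}

\end{document}
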